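# Federated Actor-Critic with a Shared Critic: Arbitrary Dynamics and Exponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated actor-critic, agents in different environments train one policy and one critic. The known guarantee for this scheme has a heterogeneity term that does not vanish. It leaves open whether the iterates settle, and whether the coupled actor and critic equations can be solved efficiently at all. We answer both questions negatively, using two arbitrarily close environments, a tabular critic, and agents that agree on the return of every policy in the class. First, the expected actor update can be any polynomial vector field, chosen independently of the objective. In particular, two agents that each learn the best policy alone can learn the worst policy together. Second, with $n$ policy parameters, every protocol needs $2^{\Omega(n)}$ bits of communication to solve the coupled equations to constant accuracy, even with unlimited samples and computation. Either level alone needs only polynomial communication. For tabular policies the problem is PPAD-complete.

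## 1 Introduction

An actor-critic (AC) algorithm moves a policy in a direction computed from a learned value function. When that function is exact, the direction is the gradient of the return. Finite-time analyses therefore treat AC as gradient ascent with an error.

In federated reinforcement learning (FRL), $N$ agents with different environments cooperate through a server. Zhu and Gong (2025) introduced *Single-loop Federated Actor Critic* (SFAC), which federates both the temporal-difference (TD) critic and the actor. Its target is the return $J$ of the *mixture environment*, which is the average of the agents' returns. They bound the average of $\mathbb E\|\nabla J\|^2$ by a term with linear speedup, a mini-batch term, an approximation error, and a floor determined by heterogeneity.

In federated TD learning, such a floor has a benign meaning: the agents can quickly reach a fixed point, and that point is biased. It is natural to expect the same of SFAC, perhaps after correcting client drift. We show that this expectation fails, and that no change to the optimizer or to the communication scheme can restore it.

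| Reference | What is federated | Solution sought | Cost |
|---|---|---|---|
| Mangold et al. (2024) | Critic | Fixed point of the critic | Polynomial |
| Wang et al. (2024) | Actor | Stationary point of $J$ | Polynomial |
| Zhu and Gong (2025) | Both | Stationarity up to a floor | Polynomial |
| This paper | Both | Fixed point of actor and critic | $2^{\Omega(n)}$ bits; PPAD-complete if tabular |

*Table 1: Federating one or two levels in heterogeneous environments.*

Our contributions are the following.

- **Arbitrary dynamics.** A shared critic can make the actor follow any polynomial vector field while both agents have the same linear objective (Theorem 1). With Markovian sampling and local updates, SFAC can converge to the worst policy or never converge (Theorem 4).
- **Lower bounds for all algorithms.** Reaching an approximate fixed point requires exponential communication, unconditionally (Theorem 2). For tabular policies it is PPAD-complete (Theorem 3).
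- **The cost of pooling.** Any learner restricted to pooled one-step transitions can need a factor of order $n$ more samples than a single agent to obtain a good return (Theorem 5).

These are worst-case results about what happens beneath the floor. They do not contradict the bound of Zhu and Gong.

## 2 Related Works

**Federated reinforcement learning.** Jin et al. (2022) and Labbi et al. (2026) bound the suboptimality of a shared policy up to a heterogeneity term. Zhang et al. (2024) analyze federated SARSA under a small Lipschitz constant for policy improvement. Mangold et al. (2024) remove client drift from federated TD, and Wang et al. (2024) reach stationary points of $J$ without a critic. Wang, Yang, and Su (2026) analyze a personalized federated AC method. Liu et al. (2026) study value mismatch when parallel environments share a critic. To our knowledge, the complexity of the coupled problem was open.

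**Critics with hidden state.** A shared critic does not observe the agent's identity, so its fixed point is of the kind described by Singh, Jaakkola, and Jordan (1994). Fixed points of control with such critics exist (Perkins and Pendrith 2002). Particular examples show oscillation (Gordon 1996), convergence to the worst policy (Young and Sutton 2020), and drift away from the optimum (Gözel 2026). We prove that every behavior occurs, even when the critic class is exact for each agent. Smale (1976) and Andrade, Frongillo, and Piliouras (2021) proved universality theorems in this spirit for competing species and for learning in games.

**Complexity of equilibria.** Hart and Mansour (2010) used communication complexity to bound the speed of learning dynamics. We use the hardness theorems of Babichenko and Rubinstein (2017) and Rubinstein (2018) as black boxes. Anagnostides et al. (2026) prove PPAD and query lower bounds for performative stability, another self-consistency problem. The new step here is an exact embedding of games in two cooperating agents with nearly equal MDPs, which keeps each agent's input private.

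## 3 Preliminaries

### 3.1 Heterogeneous Environments and Policies

A *federation* consists of $N$ finite MDPs with transition kernels $P_i$. They share the state space $S$, the action sets, a reward with $|r|\le1$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$.

Each state has a set $I_s\subseteq[n]$ of action bits, and its action set is $\{\pm1\}^{I_s}$. A state with $I_s=\emptyset$ has one action. For $x\in[-1,1]^n$, the policy $\pi_x$ draws the bits independently with $\mathbb E a_j=x_j$. With $x_j=\tanh\theta_j$, this is the log-linear policy
$$\pi(a|s)\propto\exp\Big(\sum_{j\in I_s}\theta_ja_j\Big).$$
The federation is *tabular* if each bit belongs to exactly one state and each state has at most one bit. Then $x$ ranges over all stationary policies and $\theta$ is the usual softmax parameter.

**Assumption 1.** All transition probabilities are positive.

A *$\delta$-pair* is a two-agent federation satisfying Assumption 1 whose kernels $P_+,P_-$ are within total variation distance $\delta\in(0,1]$ at every state-action pair. Throughout,
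$$\Gamma=\frac{\gamma\delta}{1-\gamma+\gamma\delta}.$$
Thus $\Gamma\ge1/2$ as soon as $\gamma\delta\ge1-\gamma$.

### 3.2 The Mixture Objective

Let $P_i^x$, $r^x$ and $V_i^x$ be the transition matrix, reward vector and value function under $\pi_x$. Let $D_i^x$ be the stationary distribution, and let $\nu_i^x=(1-\gamma)\mu(I-\gamma P_i^x)^{-1}$ be the discounted visitation measure. Distributions are row vectors. The returns are
$$J_i(x)=\nu_i^xr^x,\qquad J(x)=\frac1N\sum_iJ_i(x).$$

## 4 SFAC and Its Rest Points

We give SFAC a tabular critic $\omega\in\mathbb R^S$, so the approximation error $\xi_{critic}$ of Zhu and Gong is zero. Let $\Pi$ be the projection onto the box $\mathcal H=\{\|\omega\|_\infty\le1/(1-\gamma)\}$, and let $\omega_0\in\mathcal H$. Round $k$ uses the policy $x_k=\tanh\theta_k$.

**Inner level: FedC.** The following step is repeated $T$ times, starting from $\omega_k$ and ending at $\omega_{k+1}$. Agent $i$ copies the server's critic, makes $\upsilon_i$ TD(0) updates of size $\beta_k$ along its own continuing trajectory, and reports the mean $d^i$ of its semi-gradients. The server sets
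$$\omega\leftarrow\Pi\Big(\omega+\beta_k\bar\upsilon\,\frac1N\sum_id^i\Big),\qquad\bar\upsilon=\frac1N\sum_i\upsilon_i.$$

**Outer level: FedA.** Each agent draws $M$ transitions $(s,a,s')$ from a second trajectory, which restarts from $\mu$ with probability $1-\gamma$ after each transition. The server adds to $\theta_k$ the average of
$$\alpha_k\big(r(s,a)+\gamma\omega_{k+1}(s')-\omega_{k+1}(s)\big)\nabla_\theta\log\pi_{x_k}(a|s).$$

**Assumption 2.** The step sizes are nonnegative and nonincreasing. They satisfy $\alpha_k\le R\beta_k$ and $\sum_k\beta_k^2\le B^2$, where $R,B\le1$.

This covers single-timescale and two-timescale schedules. It also covers $K$ constant steps of order $K^{-1/2}$, as used by Zhu and Gong, by setting later steps to zero.

**The coupled equations.** For a fixed policy, the *shared critic* $v^x$ is the zero of the mean TD update:
$$\sum_iD_i^x(s)\,\big(r^x+\gamma P_i^xv^x-v^x\big)(s)=0\qquad(s\in S).\tag{1}$$
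Dividing by $\sum_iD_i^x(s)$ makes (1) the fixed-point equation of a $\gamma$-contraction in the sup norm. Hence $v^x$ is unique and lies in $\mathcal H$. Define the *actor field* by
$$g(x,\omega)=\nabla_y\Big[\frac1N\sum_i\nu_i^x\big(r^y+\gamma P_i^y\omega\big)\Big]_{y=x},\qquad g(x)=g(x,v^x).\tag{2}$$
The mean update direction of $\theta_j$ is $h_j=(1-x_j^2)g_j(x)$. If agent $i$ used $V_i^x$ in place of $v^x$, the policy gradient theorem would give $g=\nabla J$.

We measure progress by
$$\operatorname{gap}(x)=\max_{y\in[-1,1]^n}\langle g(x),y-x\rangle=\sum_j\big(|g_j(x)|-x_jg_j(x)\big).$$
Call $x$ an *$\epsilon$-rest point* if $\operatorname{gap}(x)\le\epsilon$, and a *rest point* if the gap is zero. Rest points exist by Brouwer's theorem. With $\nabla J$ in place of $g$, this is the standard definition of $\epsilon$-stationarity.

Unlike $\|h\|$, the gap cannot be made small merely by saturating the softmax. For bounded parameters it is controlled by $\|h\|$, since $\operatorname{gap}(x)\le2\sqrt n\cosh^2(\|\theta\|_\infty)\|h\|_2$.

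## 5 Convergence Analysis and Lower Bounds

We first record that rest points are the only possible limits of SFAC, and that each level is easy on its own.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\sum_k\alpha_k=\infty$. Almost surely, if $x_k$ converges, its limit is a rest point.*

**Proposition 2.** *Let each agent know its own MDP, and put $H=1/(1-\gamma)$. For a fixed policy, $v^x$ can be computed to accuracy $\epsilon$ in $O(H\log(2H/\epsilon))$ rounds of $O(|S|)$ numbers per agent. An $\epsilon$-stationary point of $J$ can be found in $O(n^2H^2/\epsilon^2)$ rounds of $O(n\log(2nH/\epsilon))$ bits per agent.*

The first main result says that coupling the two levels removes all structure from the actor's update.

**Theorem 1 (Universality).** *Fix any $\gamma$ and $\delta$, any polynomial map $F:\mathbb R^n\to\mathbb R^n$, and any $\ell\in[-1,1]^n$. There are a tabular $\delta$-pair and a constant $c>0$, independent of $\ell$, such that for all $x\in[-1,1]^n$,*
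$$J_+(x)=J_-(x)=\frac{\Gamma^2}{2^{10}}\cdot\frac{\langle\ell,x\rangle}{n},\qquad g(x)=c\,F(x).$$
*If $\gamma,\delta$ are fixed rationals, $\ell$ is rational, and $F$ has bounded degree and bounded rational coefficients, then the pair is computable in polynomial time and $c\ge1/\operatorname{poly}(n)$.*

**Remark 1.** The mean dynamics are $\dot x_j=c(1-x_j^2)^2F_j(x)$. Up to time scale, they can approximate any smooth vector field on a compact subset of the open cube. Moreover, $\ell$ and $-\ell$ give opposite objectives with the same actor field. An optimizer that consults only $g$ therefore cannot beat the uniformly random policy on both instances.

For the second main result, a *protocol* is any randomized exchange of messages among the agents and the server. Each agent knows its own MDP exactly and has unlimited computation.

**Theorem 2 (Exponential communication).** *There is an absolute constant $c_0>0$ with the following property. For every $\gamma$ and $\delta$, any protocol that finds a $c_0\Gamma^2$-rest point with probability at least $2/3$ on all $\delta$-pairs with $n$ action bits and $4n+9$ states communicates $2^{\Omega(n)}$ bits. This holds even when $J_+=J_-$ is a publicly known linear function.*

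**Remark 2.** The accuracy does not depend on $n$, and the actor and critic have $O(n)$ parameters. So every method with messages of polynomial length needs exponentially many rounds. This includes methods with control variates, momentum, extragradient steps, or a double loop. Duplicating the agents gives the same bound for every even $N$.

Tabular agents could exchange their whole models in polynomially many bits. For them the obstacle is computational.

**Theorem 3 (Tabular policies).** *Given a rational tabular federation satisfying Assumption 1 and a rational $\epsilon>0$, finding an $\epsilon$-rest point is PPAD-complete. For every fixed rational $\gamma,\delta$, it is PPAD-hard for $\delta$-pairs with $J_+=J_-$ linear and $\epsilon=1/\operatorname{poly}(n)$.*

**Remark 3.** The lower bounds of Theorems 2 and 3 persist if the actor uses generalized advantage estimation (Schulman et al. 2016) with any fixed $\lambda<1$. The accuracy is multiplied by $(1-\lambda)/(1-\lambda\gamma(1-\delta))$. At $\lambda=1$ the field is $\nabla J$, and Proposition 2 applies.

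The next theorem concerns the sampled algorithm itself.

**Theorem 4 (Behavior of SFAC).** *Fix $\gamma,\delta,T,M$ and $(\upsilon_i)$. There are two tabular $\delta$-pairs such that, for every $\theta_0\ne0$ and $\eta>0$, each statement below holds with probability at least $1-\eta$ whenever $R$ and $B$ are small enough and $\sum_k\alpha_k=\infty$.*

1. *On the first pair, either agent running the algorithm alone converges to the unique best policy, which is the same for both. Running it together, they converge to the unique worst policy of both.*
2. *On the second pair, which has $n=2$, the policies do not converge and $\inf_k\operatorname{gap}(x_k)>0$.*

Finally, one might give up on rest points and use the pooled information in some other way. In a *pooled query*, the learner names a policy $x$ and one of the weightings $D,\nu$. It receives one transition $(s,a,r,s')$ from a fresh, uniformly random agent $i$, with $s\sim D_i^x$ or $s\sim\nu_i^x$, and is not told $i$. Equations (1) and (2) depend only on the laws of these queries. The model excludes methods that link consecutive transitions or use the agent's identity.

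**Theorem 5 (Cost of pooling).** *For every $\gamma,\delta$ there is a family of tabular $\delta$-pairs with $n+12$ states and $J_+=J_-$ on which achieving $\mathbb EJ(\hat x)\ge\frac12\max J$ takes $\Theta(n^2)$ adaptive pooled queries. Either agent alone achieves it with $O(n/\delta)$ of its own transitions.*

### 5.1 Proof Sketch

All instances are built from *registers*, which are groups of four states labeled by signs $(p,q)$. Let $\sigma=\pm1$ index the agent.

**Writing.** Actions bias agent $\sigma$'s visits to a register by an amount proportional to $\sigma pW(x)$. This bias disappears when the agents are averaged.

**Multiplying.** The continuation value at $(p,q)$ is proportional to $\sigma q$. For each agent, $p$ and $q$ are orthogonal patterns, so writing does not change its return. The shared critic, however, weights the agents by their visits. It multiplies the two patterns and assigns a value proportional to $pq\,W(x)$, which neither true value function contains.

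**Reading.** Action bit $j$ moves probability in the pattern $pq$. This does not change either return, but the actor perceives an advantage proportional to $W(x)$.

Chains of registers compute monomials, which gives Theorem 1. Storing private payoffs in the continuation values turns $g$ into the payoff field of an arbitrary binary-action game, which gives Theorem 2. Full proofs are in the Supplementary Materials.

## 6 Conclusion

Sharing a critic across environments turns policy optimization into a general equilibrium problem, even when the agents have no conflict of interest. The coupled equations cannot be solved with polynomial communication, and their solution can be the worst policy. A general guarantee beneath the heterogeneity floor must therefore add structural assumptions or change the equations, for example through agent-specific critics or unbootstrapped returns. Our results do not address how often these effects arise in natural environments.

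## Supplementary Materials

### A Key Lemmas

#### A.1 The register construction

Take nonempty finite sets $S_0$ of *sources* and $\mathcal T$ of *registers*, and two special registers $\circ$ and $*$. The state space is
$$S=S_0\ \cup\ \big((\mathcal T\cup\{\circ,*\})\times\{\pm1\}^2\big).$$
The four states of a register have the same action bits. Each $t\in\mathcal T$ has a successor $t^+\in\mathcal T\cup\{*\}$, and following successors always leads to $*$.

The distribution $\mu$ gives mass $1/4$ to each of four groups: the sources, the states of $\mathcal T$, the states of $\circ$, and the states of $*$. It is uniform within each group. The reward is $pq$ at $(*,p,q)$ and zero elsewhere.

The free data are functions with values in $[-1,1]$:

- a write $w_t(s,a)$ and a read $z_t(s,a)$ on the sources, for each $t\in\mathcal T$;
- an objective $\varphi(s,a)$ on the sources;
- a link $f_t^\sigma(a)$ for each $t\in\mathcal T$ and each agent $\sigma=\pm1$.

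Set
$$P_\sigma(s'|s,a)=(1-\delta)\mathbb 1\{s'=s\}+\delta\Lambda_\sigma(s'|s,a),\qquad\Lambda_\sigma(s'|s,a)=\mu(s')\Big(1+\tfrac14\Delta_\sigma(s,a,s')\Big),$$
where $\Delta_\sigma$ vanishes except in the following cases, with $t\in\mathcal T$.

| $s$ | $s'$ | $\Delta_\sigma(s,a,s')$ |
|---|---|---|
| source | $(t,p',q')$ | $\sigma p'\,w_t(s,a)+p'q'\,z_t(s,a)$ |
| source | $(\circ,p',q')$ | $\sigma q'\,\varphi(s,a)$ |
| $(t,p,q)$ | $(t^+,p',q')$ | $\sigma q\,p'q'\,f_t^\sigma(a)$ |
| $(\circ,p,q)$ | $(*,p',q')$ | $\sigma q\,p'q'$ |

Each entry sums to zero over $(p',q')$, and $|\Delta_\sigma|\le2$. So $\Lambda_\sigma$ is a kernel with $\Lambda_\sigma\ge\mu/2$, and we have defined a $\delta$-pair.

Put
$$W_t(x)=\frac14\sum_{s\in S_0}\mu(s)\,\mathbb E_{a\sim\pi_x(\cdot|s)}w_t(s,a),$$
and define $Z_t(x)$ and $\Phi(x)$ in the same way from $z_t$ and $\varphi$. All three are at most $1/16$ in absolute value. Write $f_t^\sigma(x)=\mathbb E_{\pi_x}f_t^\sigma(a)$ and $\bar f_t=(f_t^++f_t^-)/2$.

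**Lemma 1.** *Define $Y_*=1/4$ and*
$$Y_t(x)=\frac{\Gamma}{16|\mathcal T|}\cdot\frac{W_t(x)\,\bar f_t(x)}{1-Z_t(x)^2}\;Y_{t^+}(x)\qquad(t\in\mathcal T).\tag{3}$$
*Then*
$$J_+(x)=J_-(x)=\frac{\Gamma^2}{64}\Phi(x),\qquad g(x)=\Gamma\sum_{t\in\mathcal T}Y_t(x)\,\nabla Z_t(x).\tag{4}$$

*Proof.* **Visitation measures.** Let $E=E_\sigma^x=\Lambda_\sigma^x-\mathbf 1\mu$. Then $E\mathbf1=0$, so $\mu(\Lambda_\sigma^x)^l=\sum_{m=0}^l\mu E^m$.

The rows of $E$ at a register are proportional to $q$, so they cancel under $\mu$. Hence $\mu E$ has density $d_1$ with respect to $\mu$, where
$$d_1(t,p,q)=\sigma pW_t+pqZ_t\quad(t\in\mathcal T),\qquad d_1(\circ,p,q)=\sigma q\Phi,$$
and $d_1=0$ elsewhere.

For $t\in\mathcal T$ we have $\sum_{p,q}q\,d_1(t,p,q)=0$, so only $\circ$ contributes to $\mu E^2$. The density of $\mu E^2$ is $d_2(*,p,q)=pq\Phi/16$, and zero elsewhere. The rows of $E$ at $*$ vanish, so $\mu E^3=0$.

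The matrices $P_\sigma^x$ and $\Lambda_\sigma^x$ have the same stationary distribution, and
$$I-\gamma P_\sigma^x=(1-\gamma+\gamma\delta)(I-\Gamma\Lambda_\sigma^x).\tag{5}$$
Therefore
$$D_\sigma^x=\mu\cdot(1+d_1+d_2),\qquad\nu_\sigma^x=\mu\cdot(1+\Gamma d_1+\Gamma^2d_2),\tag{6}$$
with pointwise products. Pairing $\nu_\sigma^x$ with the reward gives $J_\sigma=\frac14\Gamma^2\Phi/16$.

**The critic.** Let $u=(1-\gamma+\gamma\delta)v^x$. By (1) and (5), $u(s)$ is the average over $\sigma$ of $(r+\Gamma\Lambda_\sigma^xu)(s)$, with weights proportional to $D_\sigma^x(s)$. We show that the numbers
$$\hat Y_t=\sum_{p,q}\mu(t,p,q)\,pq\,u(t,p,q)$$
equal $Y_t$. On $*$ we have $u=pq+\Gamma\mu u$, so $\hat Y_*=1/4$.

For $t\in\mathcal T$,
$$(\Lambda_\sigma^xu)(t,p,q)=\mu u+\tfrac14\sigma q\,f_t^\sigma(x)\,\hat Y_{t^+}.$$
By (6), agent $\sigma$ has weight $\frac12+\frac{\sigma pW_t}{2(1+pqZ_t)}$ at this state. Thus
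$$u(t,p,q)=\Gamma\mu u+\frac\Gamma4\hat Y_{t^+}\Big[q\,\frac{f_t^+-f_t^-}{2}+\frac{pq\,W_t\bar f_t}{1+pqZ_t}\Big].$$
Multiply by $\mu(t,p,q)\,pq=pq/(16|\mathcal T|)$ and sum over $p,q$. Only the last term survives. Since $\sum_{p,q}(1+pqZ_t)^{-1}=4/(1-Z_t^2)$, we obtain the recursion (3).

**The actor.** The part of the bracket in (2) that depends on $y$ is $\frac\Gamma2\sum_\sigma\nu_\sigma^xE_\sigma^yu$.

The rows at $\circ$ and $*$ do not depend on $y$. The rows at $t\in\mathcal T$ contribute zero, because they are proportional to $q$ and $\sum_{p,q}q\,\nu_\sigma^x(t,p,q)=0$. At a source, $\nu_+^x=\nu_-^x=\mu$, so the terms of $\Delta_\sigma$ containing $\sigma$ cancel between the agents.

What remains is $\Gamma\sum_tZ_t(y)Y_t(x)$. Differentiating at $y=x$ gives (4). ∎

#### A.2 Markovian sampling and local updates

Here the federation is arbitrary and Assumptions 1 and 2 hold. Constants $C$ may depend on the federation and on $T,M,\upsilon_i$, but not on the step sizes.

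Let $\zeta_k=(x_k,\omega_k)$. It lies in a compact set, and $\|\zeta_{k+1}-\zeta_k\|\le C\beta_k$. Let $\tau_k$ be the list of transitions observed in round $k$. For a function $\phi(\zeta,\tau)$, let $\bar\phi(\zeta)$ be its mean when $\zeta$ is frozen and all trajectories are stationary. The next lemma is the Poisson-equation argument of Benveniste, Métivier, and Priouret (1990).

**Lemma 2.** *Let $\phi$ be Lipschitz in $\zeta$, and let $(\eta_k)$ be $(\alpha_k)$ or $(\beta_k)$. The series $\sum_k\eta_k(\phi(\zeta_k,\tau_k)-\bar\phi(\zeta_k))$ converges almost surely. The supremum of the norms of its partial sums has expectation at most $C_\phi B$.*

*Proof.* Let $X_k$ be the positions of the $2N$ trajectories at the start of round $k$. For frozen $x$, this is a finite Markov chain with a positive transition matrix that is polynomial in $x$. Its fundamental matrix is therefore Lipschitz on the cube. So the Poisson equation has a bounded solution $\Psi(\zeta,X)$, Lipschitz in $\zeta$, and
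$$\phi(\zeta_k,\tau_k)-\bar\phi(\zeta_k)+\Psi(\zeta_k,X_{k+1})-\Psi(\zeta_k,X_k)$$
is a bounded martingale difference. Its $\eta_k$-weighted series converges, and Doob's inequality bounds the expected supremum by $C_\phi B$.

The remaining terms $\eta_k[\Psi(\zeta_k,X_k)-\Psi(\zeta_k,X_{k+1})]$ telescope, up to errors of size at most $C_\phi(\eta_k-\eta_{k+1}+\beta_k^2)$. These errors are absolutely summable. Together with the boundary terms they total at most $C_\phi B$, since $\eta_0\le B$ and $\eta_k\to0$. ∎

**Lemma 3.** *The iterates satisfy*
$$\theta_{k+1,j}=\theta_{k,j}+\alpha_k(1-x_{k,j}^2)\big(g_j(x_k)+b_{k,j}\big)+\xi_{k,j},\tag{7}$$
*where $\sum_k\xi_k$ converges almost surely and*
$$\mathbb E\sup_k\|b_k\|+\mathbb E\sup_K\Big\|\sum_{k<K}\xi_k\Big\|\le C(R+\sqrt B).$$

*Proof.* Let $G(\zeta_k,\tau_k)$ be the sum over the $T$ inner steps of $\bar\upsilon N^{-1}\sum_id^i$, with every semi-gradient evaluated at $\omega_k$. All local iterates in the round are within $C\beta_k$ of $\omega_k$, and $\Pi$ is nonexpansive. Hence, for every $u\in\mathcal H$,
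$$\|\omega_{k+1}-u\|^2\le\|\omega_k-u\|^2+2\beta_k\langle\omega_k-u,G(\zeta_k,\tau_k)\rangle+C\beta_k^2.\tag{8}$$
The stationary mean of $G$ is
$$\bar G(x,\omega)=\frac{T\bar\upsilon}{N}\sum_i\operatorname{diag}(D_i^x)(r^x+\gamma P_i^x\omega-\omega).$$
Each $P_i^x$ is nonexpansive in $L^2(D_i^x)$ (Tsitsiklis and Van Roy 1997), and $D_i^x$ is bounded below. So for some $c_1\in(0,1/2]$,
$$\langle\omega-v^x,\bar G(x,\omega)\rangle\le-c_1\|\omega-v^x\|^2.\tag{9}$$

Put $e_k=\|\omega_k-v^{x_k}\|^2$. Apply (8) with $u=v^{x_k}$. Using (9), the bound $\|v^{x_{k+1}}-v^{x_k}\|\le CR\beta_k$, and Young's inequality, we get
$$e_{k+1}\le(1-c_1\beta_k)e_k+CR^2\beta_k+m_k,$$
where
$$m_k=2\beta_k\langle\omega_k-v^{x_k},G(\zeta_k,\tau_k)-\bar G(\zeta_k)\rangle+C\beta_k^2.$$
By Lemma 2, $\Xi=\sup_K|\sum_{k<K}m_k|$ satisfies $\mathbb E\Xi\le CB$. When the recursion is unrolled, the weights on the $m_l$ are monotone and at most one. Abel summation then gives
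$$e_k\le Cp_k+CR^2+2\Xi,\qquad p_k=\prod_{l<k}(1-c_1\beta_l).\tag{10}$$

In the actor's update, replacing $\omega_{k+1}$ by $\omega_k$ costs $O(\beta_k^2)$. Lemma 2 now gives (7) with $b_k=g(x_k,\omega_k)-g(x_k)$, and with a convergent series $\sum_k\xi_k$ whose expected supremum is at most $CB$.

By (10), $\|b_k\|\le C\sqrt{p_k}+C(R+\sqrt\Xi)$. Split $b_k$ into two parts obeying these two bounds, and move the contribution of the first into $\xi_k$. Since $\sqrt{p_k}-\sqrt{p_{k+1}}\ge c_1\beta_k\sqrt{p_k}/2$, that contribution totals at most $C\sum_k\alpha_k\sqrt{p_k}\le CR$. ∎

**Lemma 4.** *Suppose (7) holds, $\sum_k\xi_k$ converges, and $\sum_k\alpha_k=\infty$. If $\liminf_k(g_j(x_k)+b_{k,j})>0$, then $x_{k,j}\to1$. If $\limsup_k(g_j(x_k)+b_{k,j})<0$, then $x_{k,j}\to-1$.*

*Proof.* Let $\tilde\theta_k=\theta_k-\sum_{l<k}\xi_l$. In the first case $\tilde\theta_{k,j}$ is eventually nondecreasing. If its limit were finite, $1-x_{k,j}^2$ would stay bounded away from zero, and the increments would have infinite sum. So $\theta_{k,j}\to+\infty$. The second case is symmetric. ∎

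### B Proofs of Propositions 1 and 2

**Proposition 1.** The series
$$\sum_k\beta_k\langle\omega_k-u,G(\zeta_k,\tau_k)-\bar G(\zeta_k)\rangle$$
is affine in $u$. By Lemma 2, almost surely it converges for all $u$ at once.

Suppose $x_k\to x$, and put $e_k'=\|\omega_k-v^x\|^2$. By (8) with $u=v^x$, (9), and continuity,
$$e'_{k+1}\le(1-c_1\beta_k)e'_k+o(\beta_k)+m'_k,$$
where $\sum_km'_k$ converges. Since $\sum_k\beta_k=\infty$, unrolling from a late index as in (10) gives $e'_k\to0$.

Thus (7) holds with $b_k=g(x_k,\omega_k)-g(x_k)\to0$. By Lemma 4, $x_j=\operatorname{sign}g_j(x)$ whenever $g_j(x)\ne0$. This says that $\operatorname{gap}(x)=0$. ∎

**Proposition 2.** For the critic, iterate the contraction associated with (1).

For the actor, note that $P_i^x$ and $r^x$ are multilinear in $x$. Their first and second partial derivatives have sup-operator norm at most one. Differentiating $J_i=(1-\gamma)\mu(I-\gamma P_i^x)^{-1}r^x$ twice gives $|\partial_j\partial_lJ|\le6H^2$.

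In each round the agents send $\nabla J_i(x)$. If $\langle\nabla J(x),y-x\rangle>\epsilon$ for some $y$ in the cube, the server moves to $x+\eta(y-x)$ with $\eta=\epsilon/(24n^2H^2)$. This increases $J$ by at least
$$\eta\epsilon-12n^2H^2\eta^2=\frac{\epsilon^2}{48n^2H^2}.$$
Since $|J|\le1$, there are $O(n^2H^2/\epsilon^2)$ moves. Rounding all messages to precision $\operatorname{poly}(\epsilon/(nH))$ changes only the constants. ∎

### C Proof of Theorem 1

Let $S_0=[n]$, where source $j$ controls bit $j$. All other states have one action. Put $\iota=1/(16n)$ and $\varphi(j,a)=\ell_ja$. Then $\Phi(x)=\iota\langle\ell,x\rangle$, and Lemma 1 gives the stated returns.

Expand each polynomial $(1-\iota^2x_j^2)F_j(x)$ into monomials, listing a zero monomial if necessary. For each monomial $b\,x_{k_1}\cdots x_{k_m}$ of the $j$th polynomial, create a separate chain of registers
$$t_0\to t_1\to\cdots\to t_m\to*.$$
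Choose its data as follows.

- At $t_0$, take $w=1/n$, $z(s,a)=a\,\mathbb 1\{s=j\}$, and a constant link $f^+=f^-=f$. Then $W=\iota$ and $Z=\iota x_j$.
- At $t_l$ with $l\ge1$, take $w(s,a)=a\,\mathbb 1\{s=k_l\}$, $z=0$, and $f^+=f^-=1$. Then $W=\iota x_{k_l}$ and $Z=0$.

Let $\rho=\Gamma\iota/(16|\mathcal T|)$. By (3) and (4), this chain contributes only to $g_j$, and its contribution is
$$\frac{\Gamma\iota\rho^{m+1}f}{4}\cdot\frac{x_{k_1}\cdots x_{k_m}}{1-\iota^2x_j^2}.$$
Set $f=4cb/(\Gamma\iota\rho^{m+1})$, with $c>0$ small enough that $|f|\le1$ on every chain. Summing over the chains gives $g_j=cF_j$.

For bounded degree there are polynomially many registers and $\rho^{m+1}\ge1/\operatorname{poly}(n)$. This proves the last assertion. ∎

### D Proof of Theorem 2

Consider an $n$-player game with utilities $U_j:\{\pm1\}^n\to[0,1]$, extended multilinearly to $[-1,1]^n$. The regret of player $j$ is
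$$\operatorname{reg}_j(x)=\max_{y_j\in[-1,1]}U_j(y_j,x_{-j})-U_j(x)=|\partial_jU_j(x)|-x_j\partial_jU_j(x).$$

We use the following result.

> **Babichenko and Rubinstein (2017; Theorem 2.2 of the arXiv version).** There is a constant $\epsilon_0>0$ with the following property. Suppose the players are partitioned between Alice and Bob, each of whom knows the utilities of their own players. Finding $x$ with $\operatorname{reg}_j(x)\le\epsilon_0$ for at least a $1-\epsilon_0$ fraction of the players has bounded-error randomized communication complexity $2^{\Omega(n)}$.

Use one source, the registers $\mathcal T=[n]$ with $j^+=*$, and $I_s=[n]$ at every state. There are $4n+9$ states. The public data are
$$w_j=1,\qquad z_j(a)=a_j,\qquad\varphi(a)=\frac1n\sum_ja_j.$$
Alice is agent $+$ and Bob is agent $-$. Agent $\sigma$ sets
$$f_j^\sigma(a)=\begin{cases}U_j(1,a_{-j})-U_j(-1,a_{-j})&\text{if it holds player }j,\\0&\text{otherwise.}\end{cases}$$
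Each party can build its MDP without communication.

We have $W_j=1/16$, $Z_j=x_j/16$ and $\bar f_j=\partial_jU_j$. Lemma 1 gives
$$J_+(x)=J_-(x)=\frac{\Gamma^2}{2^{10}n}\sum_jx_j,\qquad g_j(x)=\frac{\Gamma^2}{2^{14}n}\cdot\frac{\partial_jU_j(x)}{1-x_j^2/256}.$$
Regrets are nonnegative, so
$$\operatorname{gap}(x)\ge\frac{\Gamma^2}{2^{14}}\cdot\frac1n\sum_j\operatorname{reg}_j(x).$$

Let $c_0=2^{-15}\epsilon_0^2$. Alice and Bob run the given protocol, with Alice also simulating the server. A $c_0\Gamma^2$-rest point has average regret at most $\epsilon_0^2/2$.

Each regret is $O(n)$-Lipschitz in the sup norm. So the output can be rounded and shared in $O(n\log n)$ bits while keeping the average regret at most $\epsilon_0^2$. By Markov's inequality, at most an $\epsilon_0$ fraction of the players then have regret above $\epsilon_0$. The protocol must therefore use $2^{\Omega(n)}$ bits. ∎

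The exponent has the right order on these instances, since Bob can send all of his links to constant precision in $O(n2^n)$ bits.

### E Proof of Theorem 3 and Remark 3

**Hardness.** Rubinstein (2018, Theorem 1) proves that, for a constant $\epsilon_1>0$, it is PPAD-hard to find $x$ with $\max_j\operatorname{reg}_j(x)\le\epsilon_1$ in a degree-three polymatrix game with two actions per player and bounded payoffs.

In such a game each utility is a sum of two-player payoffs, so $F_j=\partial_jU_j$ is affine with bounded coefficients. Theorem 1 gives, in polynomial time, a tabular $\delta$-pair with
$$\operatorname{gap}(x)=c\sum_j\operatorname{reg}_j(x),\qquad c\ge1/\operatorname{poly}(n).$$
A $c\epsilon_1$-rest point solves the game.

**Membership.** Suppose a self-map of a cube is computable in polynomial time and has Lipschitz constant at most $2^{\operatorname{poly}(\text{input length})}$. Finding a point that it moves by at most a given $\epsilon'$ is in PPAD (Etessami and Yannakakis 2010).

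Apply this to the projection of $x+g(x)$ onto $[-1,1]^n$. The field $g$ is computed by solving linear systems for $D_i^x$, $\nu_i^x$ and $v^x$. Their inverses are polynomially bounded in $|S|$, $H$, and the reciprocal of the smallest transition probability. So both conditions hold.

At an $\epsilon'$-fixed point, each $j$ satisfies $|g_j|\le\epsilon'$ or $|x_j-\operatorname{sign}g_j|\le\epsilon'$. Since $|g_j|\le H$, the gap is at most $2nH\epsilon'$. Take $\epsilon'=\epsilon/(2nH)$. ∎

**Remark 3.** With generalized advantage estimation, agent $\sigma$ replaces $v^x$ in (2) by the solution of
$$u_\sigma=(1-\lambda)v^x+\lambda(r+\gamma P_\sigma^xu_\sigma).$$
Take $\varphi=0$ in the hard instances, which does not change $g$.

On a register $t\in\mathcal T$, the reward is zero and $\Lambda_\sigma^xu_\sigma$ is a linear combination of $1$ and $q$. Expand functions on that register in the basis $1,p,q,pq$. For both agents, the coefficients of $p$ and $pq$ in $u_\sigma$ equal those in $v^x$ multiplied by
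$$\frac{1-\lambda}{1-\lambda\gamma(1-\delta)}.$$
When $\varphi=0$, the actor computation in Lemma 1 uses only these coefficients. So the whole field is multiplied by this factor. ∎

### F Proof of Theorem 4

Fix $\epsilon>0$. By Lemma 3 and Markov's inequality, for small enough $R$ and $B$ the event
$$\sup_k\|b_k\|+\sup_K\Big\|\sum_{k<K}\xi_k\Big\|\le\epsilon\tag{11}$$
has probability at least $1-\eta$. We work on this event and choose $\epsilon$ below.

**Part 1.** Apply Theorem 1 with $\ell=\mathbf 1$ and $F\equiv-\mathbf1$. Both returns are uniquely maximized at $\mathbf1$ and uniquely minimized at $-\mathbf1$.

For the federation, $g=-c\mathbf1$. With $\epsilon<c$, Lemma 4 gives $x_k\to-\mathbf1$.

For agent $\sigma$ alone, (1) gives $v^x=V_\sigma^x$. Its field is therefore $\nabla J_\sigma=2^{-10}\Gamma^2\mathbf1/n$. The same argument with $N=1$ gives $x_k\to\mathbf1$.

**Part 2.** Apply Theorem 1 with
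$$F(x)=(x_1/2-x_2,\ x_1+x_2/2).$$
A rest point with $x_1=1$ would have $F_2>0$, hence $x_2=1$, hence $F_1<0$, which contradicts $x_1=1$. Since $F$ commutes with quarter turns, no rest point lies on the boundary. In the interior, $F$ vanishes only at $0$. So $0$ is the only rest point.

The field $h_j(\theta)=c(1-x_j^2)F_j(x)$ is bounded and Lipschitz, and
$$\langle\theta,h(\theta)\rangle=\tfrac c2\|\theta\|^2+O(\|\theta\|^4).$$
Choose $0<r_0\le\|\theta_0\|$ such that this is at least $\frac c4\|\theta\|^2$ whenever $\|\theta\|\le r_0$. By (7) and (11), the sequence $\tilde\theta_k=\theta_k-\sum_{l<k}\xi_l$ satisfies
$$\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k\big(h(\tilde\theta_k)+O(\epsilon)\big).$$
For small $\epsilon$, its norm cannot decrease while $r_0/2\le\|\tilde\theta_k\|\le r_0$. For small $B$, every step is shorter than $r_0/2$. By induction, $\|\tilde\theta_k\|\ge r_0/2$ for all $k$.

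With $\epsilon\le r_0/4$, this gives $\|\theta_k\|\ge r_0/4$. By compactness, $\operatorname{gap}(x_k)\ge\epsilon_2$ for all $k$, where $\epsilon_2>0$ depends only on $r_0$ and the pair.

Suppose $x_k\to x$. Then $\operatorname{gap}(x)\ge\epsilon_2$, so some $j$ has $|g_j(x)|\ge\epsilon_2/4$ and $x_j\ne\operatorname{sign}g_j(x)$. For $\epsilon<\epsilon_2/4$ this contradicts Lemma 4. ∎

The bound $\operatorname{gap}(x_k)\ge\epsilon_2$ did not use $\sum_k\alpha_k=\infty$. It therefore also holds, uniformly in $K$, for $K$ rounds with the constant steps $\beta=B/\sqrt K$ and $\alpha=R\beta$.

### G Proof of Theorem 5

Use $n$ sources as in Section C, and a single register in $\mathcal T$ whose write, read and links are zero. Let $\varphi(j,a)=\ell_ja$, where $\ell\in\{\pm1\}^n$ is unknown. There are $n+12$ states. The goal is equivalent to $\mathbb E\langle\ell,\hat x\rangle\ge n/2$.

**Lower bound.** We use Assouad's method. By (6), a pooled query has density $1+\Phi(x)\chi(s,s')$ with respect to the known law
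$$\mu(s)\,\pi_x(a|s)\,\big[(1-\delta)\mathbb 1\{s'=s\}+\delta\mu(s')\big].$$
For the weighting $D$, the function $\chi$ equals $p'q'/4$ on transitions from $\circ$ to $*$, equals $pq/16$ on transitions starting in $*$, and is zero otherwise. For the weighting $\nu$, these two values are multiplied by $\Gamma$ and $\Gamma^2$. In both cases $|\chi|\le1/4$.

Flipping $\ell_j$ changes $\Phi(x)=\langle\ell,x\rangle/(16n)$ by at most $1/(8n)$. Bounding the Kullback–Leibler divergence by the chi-square divergence, one query contributes at most
$$\frac{(32n)^{-2}}{1-1/64}\le\frac1{1000n^2}.$$
Let $\ell$ be uniform. After $Q$ adaptive queries, the chain rule and Pinsker's inequality give $\mathbb E[\ell_j\hat x_j]\le\sqrt{Q/(2000n^2)}$ for every $j$. Hence $Q\ge500n^2$.

**Pooled upper bound.** Query the weighting $D$ at independent uniform points $x\in\{\pm1\}^n$. By (6), the observed reward satisfies $\mathbb E[rx_j]=\ell_j/(2^{10}n)$. Let $\hat x_j$ be the sign of the empirical mean of $rx_j$. By Chebyshev's inequality, $O(n^2)$ queries make each sign correct with probability at least $3/4$, which suffices.

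**One agent.** Agent $\sigma$ samples its own transitions at $x=0$. Let $X_j=\sigma aq'$ on a transition from source $j$ to $(\circ,p',q')$, and let $X_j=0$ otherwise. Then
$$\mathbb EX_j=\frac{\delta\ell_j}{64n},\qquad\mathbb EX_j^2=\frac{\delta}{16n}.$$
By Chebyshev's inequality, after $\lceil1024n/\delta\rceil$ transitions the empirical mean of each $X_j$ has sign $\ell_j$ with probability at least $3/4$. ∎
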